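\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{construction}{Construction}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\net}{\mathrm{net}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Minimax Comparator-Adaptive Network Regret\\ on Every Graph}
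\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the factor that a communication graph contributes to comparator-adaptive network regret.
On every connected graph it is a sum of two terms: the square root of the time that half of the nodes need to average approximately, and the largest mean square-root distance to a quarter of the nodes.
We attain this factor with one communication round per decision round, and prove a matching lower bound for randomized algorithms with unlimited messages.
Even with one number per message, we reduce the graph factor of Ortega and Jafarkhani to its square root, for every graph and every admissible choice of their edge weights.
Our main tool is a reduction that couples learners running at different speeds.
With arbitrary black-box base learners, its graph factor is optimal on all trees and within $O(\sqrt{\log N})$ of optimal on all graphs with $N$ nodes.
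\end{abstract}

\section{Introduction}\label{sec:intro}

The cost of comparator adaptivity is well understood for a single learner~\cite{streeter,mcmahan,coin}.
On $T$ convex $G$-Lipschitz losses, a learner that allows itself regret $\eps$ against the origin can have regret $\eps+O(G|u|\sqrt{T\Lambda_T(u)})$ against every comparator $u$, where
\[
  \Lambda_T(u)\coloneqq\log\bigl(1+GT|u|/\eps\bigr).
\]
When the losses are spread over a network, this rate is multiplied by a factor that depends on the graph.
Our goal is to identify that factor.

To be precise, suppose that in Round $t$ each of $N$ nodes predicts $x_{n,t}$ and receives feedback on its own loss $\ell_{n,t}$.
The \emph{network regret} is $R_T^\net(u)\coloneqq\sum_{t=1}^T r_t^\net(u)$, where
\[
  r_t^\net(u)\coloneqq\frac1{N^2}\sum_{n,m}\bigl(\ell_{m,t}(x_{n,t})-\ell_{m,t}(u)\bigr).
\]
Fix $\eps>0$. We say that an algorithm has \emph{graph factor} $F$ if
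\[
  R_T^\net(u)\le\eps+F\,G|u|\sqrt{T\Lambda_T(u)}
\]
for all horizons, comparators, and losses.
Throughout, $O$, $\Omega$, and $\Theta$ hide only absolute constants.
We work with real predictions until Section~\ref{sec:hilbert}, which treats Hilbert spaces.

The closest earlier result is the black-box reduction of Ortega and Jafarkhani~\cite[Theorem~IV.1]{source}.
Given edge weights $\beta$ that satisfy a cut condition, it multiplies the comparators of the local learners by $G\chi_\beta$ on average, where
\[
  \chi_\beta\coloneqq1+2\sum_e\beta_e.
\]
With Krichevsky-Trofimov (KT) learners, the resulting bound is linear in $\chi_\beta$, up to a logarithm.
On a path, for instance, $\chi_\beta=\Omega(N)$.
That work has no lower bound for general algorithms.

We make the following contributions:
\begin{enumerate}
\item \textbf{The optimal factor for every graph.}
We define a graph parameter $\Gamma$ (Definition~\ref{def:gamma}) and prove that the best possible graph factor is $\Theta(\Gamma)$ on every connected graph (Theorems~\ref{thm:lower} and~\ref{thm:main}).
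For long horizons, the bounds also match in $T$, in $|u|$, and in the logarithm.

\item \textbf{A square-root improvement at the same message size.}
With one number per neighbor per round, as in~\cite{source}, we obtain graph factor $O(\sqrt{\chi_\beta})$ for all admissible $\beta$.
We also obtain $O(\rho^{-1/4})$, with no $\log N$, from any gossip matrix with spectral gap $\rho$ (Theorem~\ref{thm:main}).

\item \textbf{A multilevel black-box reduction.}
For arbitrary base learners and the same message size, we obtain a factor given by the mean \emph{square root} of the distance to a central node (Corollary~\ref{cor:blackbox}).
It is optimal on all trees.
It can be constant while $\chi_\beta$, $1/\rho$, and the average distance are all polynomial in $N$.
\end{enumerate}

\paragraph*{Organization}
Sections~\ref{sec:related} and~\ref{sec:model} cover earlier work and the model.
Section~\ref{sec:reduction} gives the reduction, and Section~\ref{sec:kt} supplies a learner for it.
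Section~\ref{sec:lower} states the lower bound, which the appendices prove.
Section~\ref{sec:graphs} adapts the reduction to the graph and proves the main theorem.
Section~\ref{sec:hilbert} covers Hilbert spaces, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

\subsection{Comparator-adaptive online learning}

Streeter and McMahan~\cite{streeter} proved that small regret at the origin forces a logarithmic overhead elsewhere.
The last step of our lower bound adapts their argument.
Orabona and P\'al~\cite{coin} derived the KT learner from coin betting.
Zhang et al.~\cite{zhang} deduct movement costs from a bettor's wealth, and we treat disagreement in a similar way.

Comparator-adaptive learners for delayed feedback are known~\cite{hoeven,qiu}.
If all subgradients are relayed through the network, delayed learners give a factor of the order of the square root of the diameter.
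This can be polynomially larger than $\Gamma$; see Table~\ref{tab:factors}.
We handle delay by alternating copies of a learner, following Weinberger and Ordentlich~\cite{weinberger}.

\subsection{Decentralized online learning}

On bounded domains, Wan et al.~\cite{wan} combine blocking with accelerated gossip to obtain regret $O(\rho^{-1/4}\sqrt{T\log N})$ at every node, in our normalization.
Yang et al.~\cite{yang} extend this to compressed messages.
These methods are not comparator-adaptive.
The accompanying lower bounds concern one node of a specially chosen graph.
They do not bound the average over nodes, and they do not cover a given graph.

The DECO algorithms~\cite{deco} gossip coin-betting states, and their analysis needs a growing number of gossip steps per round.
Our learner in Section~\ref{sec:kt} modifies DECO-I.
Sign corrections appear in Cao and Ba\c{s}ar~\cite{cao}, and their use for coupling black-box learners is due to~\cite{source}.
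We apply that idea between time scales instead of between neighbors.

Our graph parameter is related to Gromov's separation distance~\cite{gromov}.
It is also related to the approximation of the averaging matrix by local matrices, which is studied qualitatively in coarse geometry~\cite{khukhro}.

\section{Problem setup}\label{sec:model}

The nodes $V=\{1,\dots,N\}$, with $N\ge2$, form a connected undirected graph that they all know.
We write $d$ for the graph distance between nodes or sets, and $\diam$ for the diameter.
A matrix is \emph{$r$-local} if its $(n,m)$ entry vanishes whenever $d(n,m)>r$.

In Round $t$, the nodes predict $x_t\in\R^V$.
An adversary sees $x_t$ and chooses losses $\ell_{n,t}$ and subgradients $g_{n,t}\in\partial\ell_{n,t}(x_{n,t})$.
Node $n$ observes only $g_{n,t}$, and then sends one message to each neighbor.
Hence $x_{n,t}$ can depend on $g_{m,s}$ only if $s\le t-\max\{1,d(n,m)\}$.
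The network can multiply by an $r$-local matrix in $r$ rounds.
A message is \emph{short} if it is a single element of the decision space.

\begin{assumption}[Lipschitz losses]
Every $\ell_{n,t}$ is convex and $G$-Lipschitz, and $G$ is known.
\end{assumption}

Let $D_N(x)\coloneqq N^{-2}\sum_{n,m}|x_n-x_m|$.
As in~\cite{source}, the Lipschitz bound and convexity give
\begin{equation}
  r_t^\net(u)\le\frac1N\sum_n g_{n,t}(x_{n,t}-u)+GD_N(x_t).
  \label{eq:linear}
\end{equation}

Our algorithms learn on a weighted subset of the nodes.
For a probability vector $\nu$ with support $A\subseteq V$ and $y\in\R^A$, put
\begin{align*}
  \bar y&\coloneqq\textstyle\sum_i\nu_iy_i, &
  \|y\|_\nu^2&\coloneqq\textstyle\sum_i\nu_i|y_i|^2,\\
  \Delta(y)&\coloneqq\textstyle\sum_i\nu_i|y_i-\bar y|, &
  \sd(y)&\coloneqq\|y-\bar y\one\|_\nu.
\end{align*}

\begin{definition}[Hub]
A hub of radius $\tau\in\{0,1,\dots\}$ is such a vector $\nu$ together with a $\tau$-local matrix $K\in\R^{A\times A}$ satisfying
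\[
  K\one=\one,\quad \nu^\top K=\nu^\top,\quad \sd(Ky)\le\tfrac12\sd(y)\ \text{ for all }y.
\]
Entries of $K$ may be negative, and distances are taken in the whole graph.
The hub is \emph{broad} if $A_0\coloneqq\{i:\nu_i\ge1/(2N)\}$ has at least $N/2$ nodes.
\end{definition}

\begin{definition}[Graph parameter]\label{def:gamma}
Let $\tau_*$ be the least radius of a broad hub, and set
\[
  \sigma\coloneqq\max_{|B|\ge N/4}\frac1N\sum_{n}\sqrt{d(n,B)},
  \qquad
  \Gamma\coloneqq\sqrt{\tau_*}+\sigma.
\]
\end{definition}

The averaging matrix $J\coloneqq\one\one^\top/N$ shows that $\tau_*\le\diam$.
Any set $B$ of size $\lceil N/4\rceil$ shows that $\sigma\ge1/2$.

\begin{definition}[Hub learner]\label{def:learner}
A hub learner on $\nu$ outputs $a_t\in\R^A$ and receives $z_t\in[-1,1]^A$, where Node $i$ holds the $i$th entries.
It then communicates for a fixed number of rounds, its \emph{latency}, to compute $a_{t+1}$.
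It has a bound $\Reg_T(v)\ge0$, nondecreasing in $T$, such that
\[
  \sum_{t=1}^T\bigl(\bar z_t(\bar a_t-v)+\Delta(a_t)\bigr)\le\Reg_T(v)
\]
for every $T$, every $v$, and every feedback sequence.
\end{definition}

If $A$ is a single node, then $\Delta=0$.
A hub learner is then an ordinary bounded-feedback linear learner, as in~\cite{source}, and has latency zero.

\section{The multilevel black-box reduction}\label{sec:reduction}

Waiting for the most distant node slows down the entire network.
We instead divide the nodes into levels of geometrically decreasing mass, and serve each level at its own speed.
A slow level then costs only in proportion to its mass.

\subsection{Routes and total variation across levels}

Fix $\nu$ and let $w_k\coloneqq2^{4-k}$.

\begin{definition}[Route]
A route to $\nu$ with radii $r_1,\dots,r_L$ consists of nonnegative $r_k$-local matrices $\pi^k\in\R^{V\times A}$ with
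\begin{equation}
  \sum_{k,i}\pi^k_{ni}=\frac1N,
  \qquad
  \sum_n\pi^k_{ni}\le w_k\nu_i.
  \label{eq:route}
\end{equation}
\end{definition}

Level $k$ will maintain a vector $y^k\in\R^A$, and Node $n$ will predict the convex combination
\begin{equation}
  x_n\coloneqq N\sum_{k,i}\pi^k_{ni}y^k_i.
  \label{eq:predict}
\end{equation}
Define $\TV(y)\coloneqq\sum_{k<L}w_k\sum_i\nu_i|y^k_i-y^{k+1}_i|$.

\begin{lemma}[Disagreement domination]\label{lem:domination}
The predictions \eqref{eq:predict} satisfy
$D_N(x)\le2\sum_kw_k\Delta(y^k)+2\TV(y)$.
\end{lemma}
\begin{IEEEproof}
By the triangle inequality and \eqref{eq:route},
\begin{align*}
  \tfrac12D_N(x)&\le\frac1N\sum_n|x_n-\bar y^1|
  \le\sum_{k,i}w_k\nu_i|y^k_i-\bar y^1|\\
  &\le\sum_kw_k\Delta(y^k)+\sum_kw_k\sum_{j<k}|\bar y^j-\bar y^{j+1}|.
\end{align*}
The last term is at most $\TV(y)$, because $\sum_{k>j}w_k\le w_j$.
\end{IEEEproof}

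\subsection{The algorithm}

Level $k$ splits time into blocks $I_1,I_2,\dots$ of length $b_k\ge1$, and uses the scale $\lambda_k\coloneqq9Gw_kb_k$.
For $1\le k<L$, let $s^k_{i,t}\coloneqq\sgn(y^k_{i,t}-y^{k+1}_{i,t})$, with $\sgn(0)=0$.
Set $s^0_{i,t}=s^L_{i,t}=0$.
The corrections and corrected subgradients are
\begin{align*}
  c^k_{i,t}&\coloneqq2G\bigl(w_ks^k_{i,t}-w_{k-1}s^{k-1}_{i,t}\bigr),\\
  h^k_{i,t}&\coloneqq c^k_{i,t}+\frac1{\nu_i}\sum_n\pi^k_{ni}g_{n,t}.
\end{align*}
Node $i$ holds $y^k_{i,t}$ for every $k$, so it computes the corrections without communication.
This is why a slow level does not delay a fast one.

\begin{algorithm}[t]
\caption{Level $k$ of the reduction}\label{alg:level}
\begin{algorithmic}[1]
\Require Hub learner $\mathsf A_k$, matrix $\pi^k$, block length $b_k$
\State Start copies $0$ and $1$ of $\mathsf A_k$, and give their first outputs to all nodes before learning begins
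\For{$j=1,2,\dots$}
\State Let $a$ be the current output of copy $j\bmod2$
\State Use $y^k_t=a/\lambda_k$ in \eqref{eq:predict} for all $t\in I_j$
\If{$j\ge2$, concurrently during $I_j$,}
\State \emph{Collect} $z=\lambda_k^{-1}\sum_{t\in I_{j-1}}h^k_t$ on $A$
\State \emph{Update} the other copy with $z$, obtaining output $a'$
\State \emph{Distribute} $(\pi^ka')_n$ to each Node $n$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

All levels run Algorithm~\ref{alg:level} in parallel.
The block lengths are \emph{feasible} if each level can collect, update, and distribute within one block.
Collection is one multiplication by $(\pi^k)^\top$, and distribution is one multiplication by $\pi^k$.
With unrestricted messages, it therefore suffices that $b_k$ be at least $2r_k$ plus the latency of $\mathsf A_k$.

\begin{lemma}[Correction identity and boundedness]\label{lem:correction}
For every round $t$ and comparator $u$,
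\[
  \sum_{k,i}\nu_ic^k_{i,t}(y^k_{i,t}-u)=2G\TV(y_t),
  \qquad |h^k_{i,t}|\le7Gw_k.
\]
In particular, all feedback lies in $[-1,1]^A$.
\end{lemma}
\begin{IEEEproof}
The term $2Gw_ks^k_{i,t}$ enters Levels $k$ and $k+1$ with opposite signs.
It thus contributes $2Gw_k\nu_i|y^k_{i,t}-y^{k+1}_{i,t}|$ to the sum.
Since $w_{k-1}=2w_k$, we have $|c^k_{i,t}|\le6Gw_k$.
By \eqref{eq:route}, the other part of $h^k_{i,t}$ has magnitude at most $Gw_k$.
\end{IEEEproof}

\begin{theorem}[Multilevel network regret bound]\label{thm:reduction}
Take any route, hub learners $\mathsf A_k$ with bounds $\Reg_{k,T}$, and feasible block lengths.
Then, for all $T$ and $u$,
\[
  R_T^\net(u)\le\sum_{k=1}^L2\Reg_{k,\lceil T/b_k\rceil}(\lambda_ku).
\]
If $b_k\ge T$ and the first output of $\mathsf A_k$ is zero, the $k$th term can be replaced by $7Gw_kT|u|$.
\end{theorem}
\begin{IEEEproof}
Substitute \eqref{eq:predict} into \eqref{eq:linear} and apply Lemmas~\ref{lem:domination} and~\ref{lem:correction}:
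\begin{align*}
  r_t^\net(u)
  &\le\sum_k\Bigl(\sum_i\nu_ih^k_{i,t}(y^k_{i,t}-u)+2Gw_k\Delta(y^k_t)\Bigr)\\
  &\le\sum_k\Bigl(\bar h^k_t(\bar y^k_t-u)+9Gw_k\Delta(y^k_t)\Bigr).
\end{align*}
Over a block with output $a$ and feedback $z$, the $k$th summand adds up to at most
$\bar z(\bar a-\lambda_ku)+\Delta(a)$.
The same holds for an unfinished last block, where we define $z$ by the partial sum, which is also valid feedback.
Each copy serves at most $\lceil T/b_k\rceil$ blocks, so Definition~\ref{def:learner} gives the first claim.
In the case of the second claim, $y^k_t=0$ for all $t\le T$, and the summand is at most $7Gw_k|u|$.
\end{IEEEproof}

\section{Taxed KT as a concrete instance}\label{sec:kt}

On a single-node hub we can use KT.
Its first output is zero, and with endowment $\eta>0$ its regret is at most
$\eta+|v|\sqrt{T\log(1+24T^2v^2/\eta^2)}$~\cite[Corollary~5]{coin}.
Larger hubs need more care, since gossiping KT states can give exponential network regret~\cite{source}.
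We gossip the wealth as well, as DECO-I does, but we shrink the bets and tax the wealth.
The tax pays for disagreement.

\begin{definition}[Taxed KT]
Fix a hub $(\nu,K)$ of radius $\tau$, and let $\alpha=10^{-3}$, $S_0=0$, and $W_0=\eta\one$.
With entrywise products, and with $\clip$ the entrywise projection onto $[-1,1]$, set
\begin{align*}
  p_t&=\clip(S_{t-1}/t), \qquad a_t=\alpha W_{t-1}p_t,\\
  q_t&=z_tp_t+p_t^2/8+(5/t)\one,\\
  S_t&=K^6(S_{t-1}-z_t),\\
  W_t&=K^6(W_{t-1}-\alpha W_{t-1}q_t).
\end{align*}
An update uses twelve multiplications by $K$, so latency $12\tau$ suffices.
\end{definition}

Because $K$ is signed, individual wealths may be negative.
The analysis uses only their mean and standard deviation.

\begin{proposition}[Regret of taxed KT]\label{prop:kt}
Taxed KT is a hub learner with first output zero and
\begin{equation}
  \Reg_T(v)=\eta+64|v|\sqrt{T\log(1+64T|v|/\eta)}.
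  \label{eq:kt}
\end{equation}
\end{proposition}
\begin{IEEEproof}
Note that $\bar S_t=-\sum_{s\le t}\bar z_s$.
Let $m_t\coloneqq\bar S_{t-1}/t$ and $e_t\coloneqq|m_t|+1/t$. Then
\[
  e_t\le1,\quad e_t\le\frac{|\bar S_t|+2}t\le4e_{t+1},\quad e_t^2\le2m_t^2+\frac2t.
\]
Since $\sd(S_t)\le(\sd(S_{t-1})+1)/64$, we have $\sd(S_t)\le1$.
Clipping is nonexpansive and fixes $m_t$, so $\|p_t-m_t\one\|_\nu\le1/t$.
Hence $\|p_t\|_\nu\le e_t$ and $\|q_t\|_\nu\le7e_t$. Also, $|q_{i,t}|\le7$.

First, we show by induction that
\begin{equation}
  \bar W_{t-1}>0,\qquad \sd(W_{t-1})\le\alpha e_t\bar W_{t-1}.
  \label{eq:invariant}
\end{equation}
This holds for $t=1$. Assume it for $t$, and write $w=\bar W_{t-1}$.
Splitting $W_{t-1}$ into its mean and its deviation gives
\[
  \|W_{t-1}q_t\|_\nu\le7e_tw+7\alpha e_tw\le8e_tw.
\]
Thus $\bar W_t=w(1-\alpha\theta_t)>0$, where $\theta_t\coloneqq\overline{W_{t-1}q_t}/w$ satisfies $|\theta_t|\le8e_t$. Moreover,
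\[
  \sd(W_t)\le\frac{9\alpha e_tw}{64}
  \le\frac{36\,\alpha e_{t+1}\bar W_t}{64(1-8\alpha)}
  \le\alpha e_{t+1}\bar W_t,
\]
which completes the induction.

By Cauchy-Schwarz and \eqref{eq:invariant}, $|\theta_t-\bar q_t|\le7\alpha e_t^2$.
For $|z|\le1$, the map $p\mapsto zp+p^2/8$ is $5/4$-Lipschitz on $[-1,1]$. Therefore,
\begin{equation}
  \Bigl|\theta_t-\bar z_tm_t-\frac{m_t^2}8-\frac5t\Bigr|\le\frac5{4t}+7\alpha e_t^2.
  \label{eq:theta}
\end{equation}

Next, we show that the drop in wealth covers the loss.
Cauchy-Schwarz also gives
$\sum_i\nu_i|a_{i,t}-\alpha wm_t|\le\alpha w(1/t+\alpha e_t^2)$.
The left side bounds both $|\bar a_t-\alpha wm_t|$ and $\Delta(a_t)/2$, so
\begin{align*}
  \bar z_t\bar a_t+\Delta(a_t)
  &\le\alpha w\bigl(\bar z_tm_t+3/t+3\alpha e_t^2\bigr)\\
  &\le\alpha w\theta_t=\bar W_{t-1}-\bar W_t.
\end{align*}
The second step uses \eqref{eq:theta} and $10\alpha e_t^2\le m_t^2/8+3/(4t)$.
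Hence the sum in Definition~\ref{def:learner} is at most $\eta-\bar W_T+|v||\bar S_T|$.

Finally, we bound the wealth from below.
Let $\Psi_t\coloneqq\bar S_t^2/(2t)$ and $\Psi_0\coloneqq0$.
Expanding the square, and using \eqref{eq:theta} with $\theta_t^2\le64e_t^2$, gives respectively
\begin{align*}
  \Psi_t-\Psi_{t-1}&\le-\bar z_tm_t-m_t^2/2+1/(2t),\\
  \theta_t+\alpha\theta_t^2&\le\bar z_tm_t+m_t^2/2+13/(2t).
\end{align*}
Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we get
$\log(\bar W_t/\bar W_{t-1})\ge\alpha(\Psi_t-\Psi_{t-1}-7/t)$.
With $\xi\coloneqq|\bar S_T|/\sqrt{4000T}$, summing gives
\[
  \bar W_T\ge\eta(\mathrm eT)^{-7\alpha}\exp(2\xi^2).
\]
If $\bar W_T\ge|v||\bar S_T|$, the regret is at most $\eta$.
Otherwise, $\xi\le\exp(\xi^2)$ yields
\[
  \exp(\xi^2)\le\sqrt{4000T}\,(\mathrm eT)^{7\alpha}|v|/\eta\le64T|v|/\eta.
\]
Solving for $|\bar S_T|$ proves \eqref{eq:kt}.
\end{IEEEproof}

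\begin{corollary}[Graph factor of the reduction]\label{cor:factor}
Let $\mathsf A_k$ be taxed KT, or ordinary KT on a single-node hub, with endowment $\eta_k=2^{-k-1}\eps$.
For feasible block lengths, the reduction has graph factor $O\bigl(\sum_k2^{-k}\sqrt{b_k}\bigr)$.
\end{corollary}
\begin{IEEEproof}
Both learners satisfy \eqref{eq:kt}.
As $\sum_k2\eta_k\le\eps$, it suffices to bound the $k$th term of Theorem~\ref{thm:reduction} by
$2\eta_k+O\bigl(2^{-k}G|u|\sqrt{b_kT\Lambda_T(u)}\bigr)$.

If $b_k<T$, then $T_k\coloneqq\lceil T/b_k\rceil\le2T/b_k$, so
\[
  \lambda_k\sqrt{T_k}\le9Gw_k\sqrt{2b_kT},\qquad T_k\lambda_k/\eta_k\le576GT/\eps.
\]
The bound follows from $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$.

If $b_k\ge T$, the term is $112\cdot2^{-k}GT|u|$.
This is at most $2\eta_k$ when $GT|u|\le\eps/112$.
Otherwise $\Lambda_T(u)=\Omega(1)$, and we use $T\le\sqrt{b_kT}$.
\end{IEEEproof}

\section{Why no algorithm can beat $\Gamma$}\label{sec:lower}

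In this section and the appendices, bars denote uniform averages over $V$, and $\delta\coloneqq10^{-12}$.

Delay alone does not force large network regret.
On linear losses, the regret depends only on $\bar x_t$, and gradient descent without any communication has the same $\bar x_t$ as centralized gradient descent.
The adversary must therefore charge for disagreement.
We do so by extending the two-node kink of~\cite{source} to all nodes and comparators.

\begin{construction}[Segment loss]\label{con:segment}
Given $u\in\R$ and an array of values $f_{m,t}\in[-1,1]$, let
\[
  \ell_{m,t}(x)\coloneqq\frac{\delta G}4f_{m,t}\,x+\frac G2\operatorname{dist}\bigl(x,[u,x_{m,t}]\bigr),
\]
where $[u,y]$ is the segment between $u$ and $y$.
This loss is convex and $G$-Lipschitz.
The adversary reveals the valid subgradient $g_{m,t}=\delta Gf_{m,t}/4$, so the predictions do not depend on $u$.
Whether or not $u$ lies between $x$ and $y$,
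\[
  \operatorname{dist}(x,[u,y])+\operatorname{dist}(y,[u,x])=|x-y|.
\]
Hence, with $\Phi(f,x)\coloneqq\delta\bar f\bar x+D_N(x)$,
\begin{equation}
  r_t^\net(u)=\frac G4\Phi(f_t,x_t)-\frac{\delta G}4\bar f_tu.
  \label{eq:segment}
\end{equation}
\end{construction}

\begin{theorem}[Lower bound on every graph]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property.
Fix a connected graph, $U\ge\eps/G$, and a horizon $T\ge C\diam\cdot\Lambda_T(U)$.
Consider any algorithm with $\E R_T^\net(0)\le\eps$ against every adversary.
It may know $T$ and $U$, use unlimited messages, and be randomized with integrable predictions.
Then some adversary and some $u$ with $|u|=U$ give
\[
  \E R_T^\net(u)\ge c\,\Gamma\,GU\sqrt{T\Lambda_T(U)}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, builds random arrays for which $\E\Phi\ge0$ while $\sum_t\bar f_t$ fluctuates by $\Omega(\Gamma\sqrt T)$.
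For the term $\sigma$, a node at distance $j$ from a large set $B$ receives the sign of the next $j$ steps of a common random walk.
Each such value reaches $B$ too late to be useful, yet the fluctuations of all nodes add up.
For the term $\sqrt{\tau_*}$, we show in Appendix~\ref{app:hub} that a local rule that always makes $\Phi$ negative, even a nonlinear one, yields a broad hub of the same radius.

\section{Choosing topology-adapted hubs and routes}\label{sec:graphs}

We now match the lower bound and compare with~\cite{source}.
Write $\beta(U,U')$ for the total weight of the edges between two sets.
Weights $\beta\ge0$ are \emph{admissible} if $\beta(U,V\setminus U)\ge2|U|(N-|U|)/N^2$ for all $U\subseteq V$.
By~\cite[Lemma~IV.1]{source}, this is equivalent to
\begin{equation}
  D_N(x)\le\sum_{\{i,j\}}\beta_{ij}|x_i-x_j|\quad\text{for all }x\in\R^V.
  \label{eq:admissible}
\end{equation}

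Let $L\coloneqq\lfloor\log_2N\rfloor+1$.
We will use the following fact twice.
If $\varphi\ge0$ and, for each $k$, at least $2^{-k}N$ nodes have $\varphi(n)\ge\varphi_k$, then
\begin{equation}
  \sum_k2^{-k}\varphi_k\le\frac2N\sum_n\varphi(n).
  \label{eq:layers}
\end{equation}
Indeed, the decreasing rearrangement of $\varphi$ on $(0,1)$ is at least $\varphi_k$ on $(2^{-k-1},2^{-k})$.

\subsection{Greedy routes}

\begin{lemma}[Route to a broad hub]\label{lem:greedy}
Every broad hub has a route with $\sum_k2^{-k}\sqrt{r_k}\le8\sigma$, and with $r_k\le2^k\chi_\beta$ for all admissible $\beta$.
\end{lemma}
\begin{IEEEproof}
For $1\le k\le L$, define the nondecreasing radii
\[
  r_k\coloneqq\max\{d(U,B):|U|>2^{-k}N,\ |B|\ge N/4\},
\]
and let $(U_k,B_k)$ attain the maximum.

Each node starts with mass $1/N$.
At Level $k$, give each $i\in A_0$ the capacity $2^{3-k}/N\le w_k\nu_i$.
Visit every pair $(n,i)\in V\times A_0$ with $d(n,i)\le r_k$ once.
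Let $\pi^k_{ni}$ be the largest amount that the remaining mass of $n$ and the remaining capacity of $i$ allow.

Suppose that at most $2^{1-k}$ mass remains before Level $k$, as is true for $k=1$.
Then at most $N/4$ nodes of $A_0$ become full, so at least $N/4$ do not.
Every node that still has mass is farther than $r_k$ from all of the latter.
By the definition of $r_k$, at most $2^{-k}N$ nodes still have mass.
This continues the induction.
Since $2^{-L}N<1$, we obtain a route.

To bound the radii, note that at most $2^{1-k}N$ nodes are farther than $r_{k-1}$ from $B_k$. Hence
\[
  B\coloneqq\{n:d(n,B_k)\le r_{k-1}\text{ for all }3\le k\le L\}
\]
has at least $N/2$ nodes.
For $k\ge3$, each $n\in U_k$ has $d(n,B)\ge r_k-r_{k-1}$.
So \eqref{eq:layers} gives $\sum_{k\ge3}2^{-k}\sqrt{r_k-r_{k-1}}\le2\sigma$.
The pair $(U_2,B_2)$ gives $\sqrt{r_2}\le4\sigma$.
By subadditivity of the square root,
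\[
  \sum_k2^{-k}\sqrt{r_k}\le\sqrt{r_2}+\sum_{k\ge3}2^{1-k}\sqrt{r_k-r_{k-1}}\le8\sigma.
\]

Finally, apply \eqref{eq:admissible} to $x_n=d(n,B_k)$.
The left side is at least $2^{-k-1}r_k$, and the right side is at most $\chi_\beta/2$.
\end{IEEEproof}

\subsection{Hubs with short messages}

Let $P$ be a $1$-local stochastic matrix on $A$ with $\nu_iP_{ij}=\nu_jP_{ji}$.
We say that $P$ has \emph{gap} $\rho\in(0,1]$ if $\sd(Py)\le(1-\rho)\sd(y)$ for all $y$.
We turn $P$ into a hub by Chebyshev acceleration, as in~\cite{scaman}.

\begin{lemma}[Short messages]\label{lem:short}
If $P$ has gap $\rho$ and $\nu$ has a route with radii $r_k$, then short messages suffice for graph factor
\[
  O\Bigl(\sum_kk\,2^{-k}\sqrt{r_k+\rho^{-1/2}}\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
Let $\tau=\lceil\rho^{-1/2}\rceil$, and let $\mathsf T_\tau$ be the Chebyshev polynomial of degree $\tau$.
We have $|\mathsf T_\tau|\le1$ on $[-1,1]$ and $\mathsf T_\tau(1+\rho)\ge1+\tau^2\rho\ge2$.
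Therefore $K=\mathsf T_\tau((1+\rho)P)/\mathsf T_\tau(1+\rho)$ defines a hub.
Multiplying by $K$ takes $\tau$ exchanges of short messages.

View each nonzero $\pi^k$, after normalization, as the joint law of the endpoints of an $r_k$-step walk that follows a shortest path and then waits.
Replace this walk by the time-inhomogeneous Markov chain with the same law for each pair of consecutive positions.
Both endpoint marginals are unchanged, so \eqref{eq:route} still holds.
The new $\pi^k$ is a diagonal matrix times a product of $r_k$ matrices that are $1$-local.
With taxed KT, Level $k$ thus needs $2r_k+12\tau$ short exchanges per block.

Let $M_k$ be the power of two in $[2k^2,4k^2)$.
Since $M_k$ divides $M_{k+1}$ and $\sum_k1/M_k<1$, we can greedily choose pairwise disjoint residue classes, one modulo each $M_k$.
Level $k$ communicates only in the rounds of its class.
Then $b_k=4k^2(2r_k+12\tau)$ is feasible, and Corollary~\ref{cor:factor} applies.
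\end{IEEEproof}

The next lemma uses the standard method of repeatedly removing sparse cuts~\cite{kannan}.

\begin{lemma}[From admissible weights to a gap]\label{lem:prune}
For admissible $\beta$, there is a pair $(\nu,P)$ with gap $1/(288\chi_\beta^2)$ such that $\nu_i\ge1/(2N)$ for more than $2N/3$ nodes.
\end{lemma}
\begin{IEEEproof}
Let $\omega_i\coloneqq1/(2N)+\sum_j\beta_{ij}/(2\chi_\beta)$, so that $\omega(V)\le1$.
Start with $A=V$.
While $A$ has a partition $(U,U')$ with
\[
  \beta(U,U')<\tfrac13\min\{\omega(U),\omega(U')\},
\]
delete a part with at most $|A|/2$ nodes.
Charging each cut to its deleted part shows that $\beta(A,V\setminus A)\le1/3$ throughout.
If $|A|$ ever dropped to at most $2N/3$, it would exceed $N/3$ at the first such time.
Admissibility would then give $\beta(A,V\setminus A)\ge4/9$, which is impossible.
So the final set has $|A|>2N/3$.

On this set, let $\nu_i=\omega_i/\omega(A)$ and $P_{ij}=\beta_{ij}/(4\chi_\beta\omega_i)$ for $i\ne j$.
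The diagonal entries that make $P$ stochastic are at least $1/2$, so its eigenvalues are nonnegative.
With $\phi=1/(12\chi_\beta)$, the stopping rule gives
\[
  \sum_{i\in U,\,j\notin U}\nu_iP_{ij}\ge\phi\,\nu(U)\quad\text{whenever }\nu(U)\le\tfrac12.
\]
Cheeger's inequality for reversible chains~\cite{sinclair} states that this condition bounds the second eigenvalue by $1-\phi^2/2$.
\end{IEEEproof}

\subsection{The optimal graph factor}

\begin{theorem}[Minimax network regret]\label{thm:main}
Fix a connected graph and $\eps>0$.
There is a deterministic algorithm, with one communication round per decision round, such that
\[
  R_T^\net(u)\le\eps+O\Bigl(\Gamma\,G|u|\sqrt{T\log(1+GT|u|/\eps)}\Bigr)
\]
for all $T$ and $u$. Every achievable graph factor is $\Omega(\Gamma)$.
Moreover, short messages suffice for graph factor
\begin{enumerate}
\item $O(\sqrt{\chi_\beta})$, for any admissible weights $\beta$;
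\item $O(\rho^{-1/4})$, for any symmetric $1$-local stochastic matrix on $V$ with gap $\rho$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Use taxed KT on a broad hub of radius $\tau_*$, the route of Lemma~\ref{lem:greedy}, and $b_k=2r_k+12\tau_*+1$.
Corollary~\ref{cor:factor} gives graph factor $O(\sigma+\sqrt{\tau_*}+1)=O(\Gamma)$.
The converse is Theorem~\ref{thm:lower} with $U=\eps/G$ and $T\to\infty$.

For item 1, Lemmas~\ref{lem:prune} and~\ref{lem:greedy} give $\rho^{-1/2}=O(\chi_\beta)$ and $r_k\le2^k\chi_\beta$.
Lemma~\ref{lem:short} then gives $O(\sqrt{\chi_\beta}\sum_kk2^{-k/2})=O(\sqrt{\chi_\beta})$.
For item 2, apply Lemma~\ref{lem:short} with uniform $\nu$ and the one-level route $\pi^1=I/N$, which has radius zero.
\end{IEEEproof}

\subsection{Single-node hubs and arbitrary base learners}

When the hub is one node, the reduction asks no more of its base learners than~\cite{source} does. Define
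\[
  \gamma\coloneqq1+\min_{o\in V}\frac1N\sum_n\sqrt{d(n,o)}.
\]

\begin{corollary}[Black-box bound]\label{cor:blackbox}
There are block lengths with $\sum_k2^{-k}\sqrt{b_k}\le4\gamma$ such that, with short messages and any bounded-feedback linear learners,
\[
  R_T^\net(u)\le\sum_{k=1}^L2\Reg_{k,\lceil T/b_k\rceil}\bigl(144\,G\,2^{-k}b_ku\bigr).
\]
With KT, the graph factor is $O(\gamma)$.
Every tree has $\gamma\le4\Gamma$, and every graph has $\gamma=O(\Gamma\sqrt{\log N})$.
\end{corollary}
\begin{IEEEproof}
Place the hub at a minimizer $o$, and rank the nodes by decreasing distance from it.
Assign the nodes with ranks in $(2^{-k}N,2^{1-k}N]$ to Level $k$, and let $r_k$ be their largest distance.
This is a route, and \eqref{eq:layers} gives $\sum_k2^{-k}\sqrt{r_k}\le2(\gamma-1)$.

Level $k$ collects partial sums in one upward sweep of a breadth-first tree, and distributes in one downward sweep.
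Each sweep advances one layer per round and lasts $r_k$ rounds.
The round number plus the sender's depth is constant along an upward sweep, and their difference is constant along a downward sweep.
Delay each sweep by fewer than $2^k$ rounds so that its constant is $2^{k-1}$ modulo $2^k$.
These classes are disjoint, so no two levels use an edge in the same direction in the same round.
Thus $b_k=2r_k+2^{k+1}$ is feasible, and
\[
  \sum_k2^{-k}\sqrt{b_k}\le2\sqrt2(\gamma-1)+2+\sqrt2\le4\gamma.
\]
Theorem~\ref{thm:reduction} and Corollary~\ref{cor:factor} give the regret bounds.

In a tree, let $o$ be a centroid, so that the components left by its removal have at most $N/2$ nodes each.
Gather components until they contain at least $N/4$ nodes, and put the rest in a second group.
The complement of either group has at least $N/4$ nodes, and each $n$ in the group is at distance $d(n,o)$ from it.
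So $\gamma\le1+2\sigma\le4\Gamma$.

In general, take a broad hub of radius $\tau_*$, nodes $i,j\in A_0$, and $m=\lceil\log_2(4N)\rceil$.
Let $y$ be the indicator of $j$.
If $d(i,j)>m\tau_*$, then $(K^my)_i=0$, so
$\sqrt{\nu_i}\,\nu_j\le\sd(K^my)\le2^{-m}\sqrt{\nu_j}$.
This contradicts $\nu_i,\nu_j\ge1/(2N)$.
Choosing $o\in A_0$ therefore gives $\gamma\le1+\sigma+\sqrt{m\tau_*}$.
\end{IEEEproof}

\subsection{Trees, grids, and hypercubes}

\begin{table}[t]
\centering
\caption{Graph factors up to absolute constants. Short messages attain the last column in every row.}\label{tab:factors}
\begin{tabular}{@{}llll@{}}
\toprule
Graph & $\min_\beta\chi_\beta$~\cite{source} & $\sqrt{\diam}$ & Optimal, $\Gamma$\\
\midrule
Path & $N$ & $N^{1/2}$ & $N^{1/2}$\\
Square grid & $N^{1/2}$ & $N^{1/4}$ & $N^{1/4}$\\
Complete binary tree & $\log N$ & $\log^{1/2}N$ & $\log^{1/2}N$\\
Hypercube & $\log N$ & $\log^{1/2}N$ & $\log^{1/4}N$\\
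Broom & $N^{1/3}$ & $N^{1/3}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:factors} compares the bounds.
The broom is a star with a path of $\lfloor N^{2/3}\rfloor$ nodes attached to its center.
In each listed graph, the edges split into disjoint cuts such that exactly $d(n,m)$ cuts separate $n$ from $m$.
Summing their constraints shows that $\sum_e\beta_e$ is at least the average distance, which shortest-path weights attain~\cite{source}.

For the three trees, $\Gamma=\Theta(\gamma)$.
For the grid, take $B$ to be one half for the lower bound, and use $\gamma$ for the upper bound.
For the hypercube of dimension $m$, the lazy walk has gap $1/m$, and the set $B$ of nodes of Hamming weight at most $m/2$ gives $\sigma=\Omega(m^{1/4})$.

On the broom, any symmetric stochastic gossip matrix gives some leaf edge the weight $O(1/N)$.
Hence $\rho^{-1/4}=\Omega(N^{1/4})$, although $\gamma\le3$.

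\section{Extension to Hilbert spaces}\label{sec:hilbert}

Now let predictions, subgradients, and feedback lie in a nonzero real Hilbert space.
Read absolute values as norms and products of two vectors as inner products.
Let $\sgn(y)=y/\|y\|$ for $y\ne0$, and replace $[-1,1]$ by the unit ball, with $\clip$ the projection onto it.
The quantities $W_{i,t}$ and $q_{i,t}$ remain scalars, and a scalar is sent as a multiple of a fixed unit vector.

The inequality $\sd(Ky)\le\sd(y)/2$ holds for vector-valued $y$: expand the entries in an orthonormal basis of their span, and add the squared scalar inequalities.
The other steps on vectors in Sections~\ref{sec:reduction} and~\ref{sec:kt} use only the triangle inequality, Cauchy-Schwarz, the expansion of a squared norm, and the nonexpansiveness of $\clip$.
Hubs and routes depend only on the graph.
All upper bounds therefore hold with the same constants.
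For the lower bound, apply Construction~\ref{con:segment} to one coordinate.
Thus the optimal graph factor is $\Theta(\Gamma)$ in every dimension.

\section{Conclusion}\label{sec:conclusion}

We have shown that the optimal graph factor for comparator-adaptive network regret is $\Theta(\sqrt{\tau_*}+\sigma)$ on every connected graph, and that it is $O(\sqrt{\chi_\beta})$ even with short messages.

The results have limits.
Our algorithms preprocess the graph, which the universal weights of~\cite{source} avoid.
We have not optimized the constants or run experiments.
The lower bound relies on nodes observing subgradients and not entire loss functions.
On a general graph, our algorithm with factor $O(\Gamma)$ uses taxed KT and may need long messages to apply $K$.
The version with arbitrary base learners can lose $\sqrt{\log N}$, and on bounded-degree expanders the reduction of~\cite{source} remains the better black box.
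We leave open whether short messages, or arbitrary base learners, can attain $O(\Gamma)$ on all graphs.

\appendices

\section{Proof of the lower bound}\label{app:lower}

A \emph{rule of radius $r$} is a map $f\mapsto x(f)\in\R^V$ in which $x_n(f)$ depends only on the entries $f_m$ with $d(n,m)\le r$.
Appendix~\ref{app:hub} proves the following lemma.

\begin{lemma}[Hard distribution]\label{lem:hard}
If $\tau_*\ge1$, there is a finitely supported random $f\in[-1,1]^V$, distributed as $-f$, such that $|\bar f|\ge\delta$ always and $\E\Phi(f,x(f))\ge0$ for every rule of radius $\tau_*-1$.
\end{lemma}

\subsection{Fair arrays}

Call a finitely supported random array $(f_{m,t})$ with entries in $[-1,1]$ \emph{fair} if every deterministic algorithm that receives the subgradients $\delta Gf_{m,t}/4$ has $\E\Phi(f_t,x_t)\ge0$ in each round.
A concatenation of independent fair arrays is fair, as we see by conditioning on the earlier ones.
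Appending zeros also preserves fairness.

\begin{lemma}[Fluctuations]\label{lem:fair}
For every integer $H\ge\diam$, there is a fair array of length $H$ whose sum $X=\sum_t\bar f_t$ satisfies
\[
  \Pr\bigl(X\ge\delta\Gamma\sqrt H/4\bigr)\ge\mathrm e^{-7}.
\]
\end{lemma}
\begin{IEEEproof}
For symmetric $X$, the Paley-Zygmund inequality gives
\begin{equation}
  \Pr\Bigl(X\ge\sqrt{\E X^2/2}\Bigr)\ge\frac{(\E X^2)^2}{8\,\E X^4}.
  \label{eq:pz}
\end{equation}
A weighted sum of independent uniform signs has $\E X^4\le3(\E X^2)^2$.

First, suppose that $\sqrt{\tau_*}\ge\Gamma/2$.
Use $\lfloor H/\tau_*\rfloor$ independent draws from Lemma~\ref{lem:hard}, hold each for $\tau_*$ rounds, and pad with zeros.
Given the earlier draws, each prediction vector is a rule of radius $\tau_*-1$ in the current draw, so the array is fair.
Given the magnitudes $|\bar f_t|$, the sum $X$ is a weighted sum of independent signs with variance at least $\delta^2\tau_*H/2$.
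By \eqref{eq:pz}, $X\ge\delta\sqrt{\tau_*H}/2$ with probability at least $1/24$.

Otherwise, $\sigma\ge\Gamma/2$.
Let $B$ attain $\sigma$, let $j_m=d(m,B)\le H$, and let $\xi_1,\dots,\xi_{2H}$ be independent standard Gaussians.
Set $f_{m,t}=0$ for $m\in B$, and
\[
  f_{m,t}=\sgn(\xi_t+\dots+\xi_{t+j_m-1})\quad\text{for }m\notin B.
\]
For $n\in B$, the prediction $x_{n,t}$ uses $f_{m,s}$ only if $s+j_m\le t$.
It is thus a function of $\xi_1,\dots,\xi_{t-1}$, and is independent of $f_t$.
So the average $x_{B,t}$ of the predictions on $B$ satisfies $\E[\bar f_tx_{B,t}]=0$.
Since $|B|\ge N/4$, we have $|x_{B,t}-\bar x_t|\le4D_N(x_t)$.
Hence $\Phi(f_t,x_t)\ge\delta\bar f_tx_{B,t}$, and the array is fair.

Let $\Xi=\sum_{s=1}^{2H}\xi_s$.
Then $\E[f_{m,t}\Xi]=\sqrt{2j_m/\pi}$, so $\E[X\Xi]=\sqrt{2/\pi}\,\sigma H$.
Cauchy-Schwarz gives $\E X^2\ge\sigma^2H/\pi$.

For $m\notin B$, split $\sum_tf_{m,t}$ by the residue of $t$ modulo $j_m$.
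Each part is a sum of at most $2H/j_m$ independent signs.
So the $L^4$ norm of $\sum_tf_{m,t}$ is at most $3^{1/4}\sqrt{2Hj_m}$.
Averaging over $m$ with Minkowski's inequality gives $\E X^4\le12\sigma^4H^2$.
By \eqref{eq:pz}, $X\ge\sigma\sqrt{H/(2\pi)}$ with probability at least $1/(96\pi^2)>\mathrm e^{-7}$.
\end{IEEEproof}

\subsection{From fluctuations to regret}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Write $\Lambda=\Lambda_T(U)$.
Since $\Lambda\ge\log(1+T)$ and $T\ge C\log2$, choosing $C$ large makes $\Lambda$ exceed any given absolute constant.
Let $m=\lfloor\Lambda/28\rfloor\ge\Lambda/56$ and $H=\lfloor T/m\rfloor\ge\max\{\diam,T/(2m)\}$.
Concatenate $m$ independent arrays from Lemma~\ref{lem:fair}, and pad with zeros to length $T$.
With probability at least $\mathrm e^{-7m}\ge\mathrm e^{-\Lambda/4}$,
\begin{equation}
  \sum_{t=1}^T\bar f_t\ge\frac{m\delta\Gamma\sqrt H}4\ge\frac{\delta\Gamma\sqrt{T\Lambda}}{43}.
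  \label{eq:event}
\end{equation}

For a fixed array $f$, let $Y(f)$ be the expectation of $\frac G4\sum_t\Phi(f_t,x_t)$ over the algorithm's randomness.
Construction~\ref{con:segment} with $u=0$ shows that $Y(f)\le\eps$ for every $f$.
Fairness gives $\E Y(f)\ge0$.
Thus $\eps-Y$ is nonnegative and has mean at most $\eps$.
Some array satisfying \eqref{eq:event} must then have $Y(f)\ge-\eps\mathrm e^{\Lambda/4}$.

Use this array in Construction~\ref{con:segment} with $u=-U$.
The subgradients are the same as for $u=0$, so \eqref{eq:segment} gives
\[
  \E R_T^\net(-U)\ge\frac{\delta^2}{172}\Gamma GU\sqrt{T\Lambda}-\eps\mathrm e^{\Lambda/4}.
\]
Since $GU\ge\eps$, we have $\mathrm e^\Lambda\le2T(GU/\eps)^2$.
The subtracted term is therefore at most $GU\sqrt{2T}\,\mathrm e^{-\Lambda/4}$.
As $\Gamma\ge1/2$, this is at most half of the first term when $C$ is large enough.
\end{IEEEproof}

\section{From local rules to hubs}\label{app:hub}

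\begin{IEEEproof}[Proof of Lemma~\ref{lem:hard}]
Let $r=\tau_*-1$.
Consider rules of radius $r$ on the finite grid $(\delta\mathbb Z\cap[-1,1])^V$, and let $\mathcal F$ be the set of grid points with $|\bar f|\ge\delta$.
The rules form a vector space, on which $x\mapsto\Phi(f,x(f))$ is convex for each $f\in\mathcal F$.

For finitely many convex functions on a convex set, either some point makes all of them negative, or some convex combination of them is nonnegative everywhere~\cite{fan}.
In the second case, the combination is a distribution on $\mathcal F$ with $\E\Phi(f,x(f))\ge0$ for all rules.
Its reflection has the same property, because $f\mapsto-x(-f)$ is also a rule.
The equal mixture of the two proves the lemma.

It remains to exclude the first case.
Suppose that a rule has $\Phi(f,x(f))<0$ for all $f\in\mathcal F$.
We construct a broad hub of radius $r$, contradicting the definition of $\tau_*$.

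\emph{Step 1: a local estimate of the mean.}
For $f\in\mathcal F$ and $x=x(f)$, we have $\bar f\bar x<0$ and
\[
  \frac1N\sum_n|x_n-\bar x|\le D_N(x)<\delta|\bar x|.
\]
So $-\sgn x_n(f)=\sgn\bar f$ at all but at most $\delta N$ nodes.

Let $\mathcal Q=\delta\mathbb Z\cap[-\frac12,\frac12]$.
Given $y\in[-\frac12,\frac12]^V$, round each entry to a nearest point of $\mathcal Q$ to get $y'$, and define
\[
  F_n(y)\coloneqq-\frac\delta2\sum_{\theta\in\mathcal Q}\sgn x_n(y'-\theta\one).
\]
This is a rule of radius $r$.
The sum $\frac\delta2\sum_\theta\sgn(\bar y'-\theta)$ is within $\delta/2$ of $\bar y'$, and so within $\delta$ of $\bar y$.
We compare $F_n(y)$ with this sum term by term.
At most two thresholds have $|\bar y'-\theta|<\delta$, and each contributes error at most $\delta$.
Every other threshold contributes at most $\delta^2$ on average over $n$, and $|\mathcal Q|\le2/\delta$.
Thus the average of $|F_n(y)-\bar y|$ is at most $5\delta$.
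Since $|F_n(y)-\bar y|\le2$,
\begin{equation}
  \frac1N\sum_n(F_n(y)-\bar y)^2\le10\delta.
  \label{eq:estimate}
\end{equation}

\emph{Step 2: a linear estimate.}
Let $\mathcal S$ be the compact convex set of positive semidefinite matrices whose diagonal entries are at most one.
Fix $\Sigma\in\mathcal S$, let $Z\sim\mathcal N(0,\Sigma)$, and let $Z'$ be $Z$ clipped to $[-R,R]^V$, with $R=10^3$.
Since $(Z_n-Z'_n)^2\le Z_n^4/R^2$, we have $\E(\bar Z-\bar Z')^2\le3/R^2$.
By \eqref{eq:estimate}, the estimates $2RF_n(Z'/(2R))$ of $\bar Z$ have mean squared error, averaged over $n$, at most
\[
  80R^2\delta+6/R^2=86\cdot10^{-6}.
\]
The conditional expectation of $\bar Z$ given the entries within distance $r$ of $n$ has no larger error, and it is linear because $Z$ is a centered Gaussian.
So, for each $\Sigma\in\mathcal S$, some $r$-local matrix $M$ has
\[
  \tr\bigl[(M-J)^\top(M-J)\Sigma\bigr]\le86\cdot10^{-6}N.
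\]
The left side is continuous, convex in $M$, and linear in $\Sigma$.
By Sion's minimax theorem~\cite{sion}, we may exchange the infimum over $M$ with the maximum over $\mathcal S$.
Hence a single $r$-local $M$ makes it at most $10^{-4}N$ for all $\Sigma\in\mathcal S$.

\emph{Step 3: an operator bound on most nodes.}
This is the usual column selection by factorization; see~\cite{tropp}.
The maximization over $\mathcal S$ is a strictly feasible semidefinite program.
Its dual therefore gives $\zeta\ge0$ with
\[
  (M-J)^\top(M-J)\preceq\diag(\zeta),\qquad\sum_n\zeta_n\le10^{-4}N.
\]
The set $A_1=\{n:\zeta_n\le10^{-3}\}$ has at least $0.9N$ nodes.
The principal submatrix of $M-J$ on $A_1$ has operator norm at most $10^{-3/2}$.
Let $M'$ be the symmetric part of the principal submatrix of $M$ on $A_1$, multiplied by $N/|A_1|$.
With $v_0=\one/\sqrt{|A_1|}$, we get
\[
  \|M'-v_0v_0^\top\|\le1/20.
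\]

\emph{Step 4: exact preservation of a mean.}
By Weyl's inequality, the top eigenvalue of $M'$ is $\mu\ge19/20$, and the others have magnitude at most $1/20$.
Let $v$ be a unit top eigenvector with $v^\top v_0\ge0$.
Projecting $\mu v=M'v$ orthogonally to $v_0$ shows that this component of $v$ has norm at most $1/19$.
Hence $\|v-v_0\|^2\le2/361$.
Each entry with $v_i<3/(4\sqrt N)$ contributes at least $1/(16N)$ to this squared distance, so there are fewer than $0.1N$ such entries.
Thus at least $0.8N$ nodes have $v_i^2\ge1/(2N)$.

On the support of $v$, define
\[
  \nu_i\coloneqq v_i^2,\qquad K_{ij}\coloneqq\frac{M'_{ij}v_j}{\mu v_i}.
\]
This matrix is $r$-local.
Symmetry of $M'$ and $M'v=\mu v$ give $K\one=\one$ and $\nu^\top K=\nu^\top$.
If $\sum_i\nu_iy_i=0$, the entrywise product $vy$, extended by zero to $A_1$, is orthogonal to $v$. Therefore,
\[
  \|Ky\|_\nu\le\frac{\|M'(vy)\|}\mu\le\frac{\|vy\|}{19}=\frac{\|y\|_\nu}{19}.
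\]
So $(\nu,K)$ is a broad hub of radius $r<\tau_*$, which is the required contradiction.
\end{IEEEproof}

\end{document}
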